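\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\ensuremath{\mathcal{R}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dt}[2]{\langle #1,#2\rangle}
\spnewtheorem{hypothesis}{Hypothesis}{\bfseries}{\itshape}

\begin{document}
\title{Trees of Malleable Tasks with Sublinear Speedup $p^\alpha$ Are Strongly NP-Hard to Schedule on Two Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A multifrontal factorization can be modeled as a tree of malleable tasks, each running at speed $p^\alpha$ on $p$ processors. Guermouche, Marchal, Simon and Vivien studied this model on two nodes, with every task confined to one node. They proved weak NP-completeness, and gave a $(4/3)^\alpha$-approximation for trees and an FPTAS for independent tasks. We establish two limits on the extension of these results. First, for every rational $0<\alpha<1$, makespan minimization on two identical nodes is strongly NP-hard and has no FPTAS unless P${}={}$NP. This holds even for disjoint chains of at most two tasks, and for trees of height two. Second, for a fixed number of nodes with their own rational exponents $\alpha_k\in(0,1)$, we give a $(\rho+\varepsilon)$-approximation for arbitrary task graphs, where $\rho$ is the maximum of $\sum_k x_k^{1-\alpha_k}$ over probability vectors $x$. If the exponents are pairwise distinct, then under a hypothesis of Bazzi and Norouzi-Fard it is NP-hard to achieve any ratio below $\rho$ on arbitrary task graphs.
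\end{abstract}

\section{Introduction}

Sparse direct solvers organize their work as a tree of dense kernels. A scheduler can run several branches of the tree side by side, and it can also spread one kernel over many cores. If the number of cores given to a task may change while it runs, the task is called \emph{malleable}. Prasanna and Musicus~\cite{PM} modeled the speed of such a task on $p$ processors by $p^\alpha$, with $0<\alpha\le1$, and found the optimal schedule of a series-parallel graph on one shared-memory node. Makarychev and Panigrahi~\cite{MP} later gave a $(1+\varepsilon)$-approximation for all directed acyclic graphs (DAGs) in that setting.

Guermouche, Marchal, Simon and Vivien~\cite{GMSV} validated the model on factorization kernels and carried it over to two nodes, under the constraint \R{} that each task is executed on only one of them. They showed that minimizing the makespan becomes weakly NP-complete. They gave a $(4/3)^\alpha$-approximation for trees on two identical nodes. For independent tasks, they gave a fully polynomial approximation scheme (FPTAS) on two nodes of any sizes, under an integrality assumption on the lengths. Their results leave room for an FPTAS on trees. They also ask about platforms with more nodes, and about nodes that do not have the same exponent.

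Strong NP-hardness is known in neighboring models. Du, Leung and Young~\cite{DLY} proved it for chains of sequential tasks on two processors. G\"unther, K\"onig and Megow~\cite{GKM} proved it for trees of parallel tasks. Both results concern non-preemptive schedules. They do not apply here, since a task can be slowed down or suspended at any time. The only discrete decision in our problem is the mapping of tasks to nodes. To our knowledge, the reduction from \textsc{Partition} in~\cite{GMSV} is the only hardness result known for it.

We obtain the following results.
\begin{itemize}
\item In Sect.~\ref{sec:hom}, we prove strong NP-hardness, and exclude an FPTAS unless P${}={}$NP, for every rational $\alpha\in(0,1)$ and every fixed number $K\ge2$ of identical nodes. Disjoint chains of at most two tasks suffice. Hence the FPTAS of~\cite{GMSV} cannot be extended even to precedence graphs that are matchings. The condition $\alpha<1$ is needed: for $\alpha=1$, such chains can be scheduled on two nodes in pseudo-polynomial time.
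\item In Sect.~\ref{sec:het}, we consider $K$ nodes with fixed rational exponents $\alpha_k\in(0,1)$. We give an algorithm for all DAGs whose ratio is arbitrarily close to
\begin{equation}\label{eq:rho}
\rho=\max\Big\{\sum_{k=1}^K x_k^{1-\alpha_k}\ \Big|\ x_k\ge0,\ \sum_{k=1}^Kx_k=1\Big\}.
\end{equation}
When the exponents are pairwise distinct, however close they are, we show that a smaller ratio is NP-hard to achieve under a hypothesis of Bazzi and Norouzi-Fard~\cite{BN}. This lower bound is for general DAGs, not for trees.
\end{itemize}

\section{Model and Notations}\label{sec:model}

The platform has $K$ nodes. Node $k$ has $P_k$ processors and an exponent $\alpha_k\in(0,1)$. The number $K$ and the exponents are fixed rationals, while the $P_k$ are part of the input. The nodes are \emph{homogeneous} if they have the same size $P$ and the same exponent $\alpha$.

The application is a DAG of tasks $T_1,\dots,T_n$ with lengths $L_1,\dots,L_n$. A schedule maps each task $T_i$ to one node $k$ (constraint \R) and gives it a piecewise continuous share $p_i(t)\ge0$ of the processors of that node. Shares may be fractional, and those of node $k$ sum to at most $P_k$ at all times. The task completes when $\int p_i(t)^{\alpha_k}dt$ reaches $L_i$. Its share is zero until all its predecessors have completed, and we may assume that it is zero after its own completion. We write $\OPT$ for the infimum of the makespans.

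The value $\OPT$ is nondecreasing in each length, and multiplying all lengths by a constant multiplies $\OPT$ by that constant. On homogeneous nodes, $\OPT$ is proportional to $P^{-\alpha}$, so $P$ only sets the unit of time.

Suppose that a set $I$ of tasks is entirely processed on node $k$ within an interval of duration $d$. By Jensen's inequality, the average share of $T_i$ on this interval is at least $(L_i/d)^{1/\alpha_k}$. This gives the bound of~\cite{PM,GMSV} for independent tasks:
\begin{equation}\label{eq:jensen}
\sum_{i\in I}L_i^{1/\alpha_k}\le P_k\,d^{1/\alpha_k}.
\end{equation}

\section{Strong NP-Hardness for Homogeneous Nodes}\label{sec:hom}

In this section, all nodes have the same exponent $\alpha$, and we set $\beta=1/\alpha>1$.

The idea of the reduction is as follows. We give each chain an integer weight, which is roughly the number of processors it needs, and we make the total weight odd. The two nodes can then never be equally loaded. Because $\alpha<1$, a nearly optimal schedule must keep the difference between their loads equal to $\pm1$ almost all the time. The lengths force every two-task chain to change nodes between its tasks. This change comes slightly sooner if the chain starts on the lighter node. The choice of a node thus becomes a choice between two dates, and the balance of the loads imposes one constraint per date.

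We first show that this problem about dates is hard. We then build the scheduling instance, prove one lemma for each direction of the reduction, and conclude with the theorem.

\subsection{A Token Problem}

\begin{definition}
A \emph{token instance} consists of a positive integer $\Delta$ and a set of tokens. Each token $c$ has a date $d_c$ and a weight $w_c$, both positive integers. A \emph{choice} declares every token \emph{early} or \emph{late}. Its \emph{balance} at date $s=0,1,2,\dots$ is
\[
z_s=1+\sum_{c\text{ early},\ d_c\le s}w_c\ -\sum_{c\text{ late},\ d_c+\Delta\le s}w_c .
\]
The choice is \emph{valid} if $z_s\in\{0,1\}$ for all $s$.
\end{definition}

\begin{lemma}\label{lem:token}
Given a token instance of even total weight and an integer $Z$, with all numbers written in unary, it is NP-hard to distinguish between the two following cases.
\begin{itemize}
\item \emph{Yes:} some valid choice has balance $0$ at exactly $Z$ dates.
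\item \emph{No:} there is no valid choice.
\end{itemize}
\end{lemma}

\begin{proof}
We reduce from \textsc{Exact Cover by 3-Sets}~\cite{GJ}. The input consists of three-element subsets $S_1,\dots,S_m$ of $\{1,\dots,u\}$, and the question is whether some of them partition this set. Let $e(i)\in\{1,\dots,u\}$ be congruent to $i$ modulo $u$. Let $\chi_{i,j}$ be $1$ if $e(i)\in S_j$ and $0$ otherwise. Define $w_{0,j}=0$ and
\[
w_{i,j}=\begin{cases}w_{i-1,j}+\chi_{i,j}&\text{if }1\le i\le 2u,\\ w_{i-1,j}-\chi_{i,j}&\text{if }2u<i\le4u.\end{cases}
\]
Then $0\le w_{i,j}\le6$ and $w_{4u,j}=0$. Moreover, $w_{i,j}\ge2$ for $u-1\le i\le2u$.

Let $\Delta=m+2$. For $0\le j\le m+1$, we write $\dt rj=r\Delta+j$ and call it the date in \emph{row} $r$ and \emph{column} $j$. A token of date $\dt rj$ adds its weight at $\dt rj$ if it is early, and subtracts it at $\dt{r+1}j$ if it is late. We create the following tokens.
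\begin{itemize}
\item Whenever $w_{i,j}>0$, two tokens $X_{i,j}$ and $Y_{i,j}$ of weight $w_{i,j}$, with dates $\dt{2i}j$ and $\dt{2i+1}j$.
\item For $1\le i\le2u$, two \emph{control} tokens: one of weight 3 and date $\dt{2i-1}0$, and one of weight 2 and date $\dt{2i}0$.
\item For $2u<i\le4u$, two control tokens: one of weight 2 and date $\dt{2i-1}{m+1}$, and one of weight 3 and date $\dt{2i}{m+1}$.
\end{itemize}
All dates are distinct and the total weight is even. We set $Z=2u(m+1)$.

Assume that there is an exact cover, and let $S_{j(i)}$ be its member containing $e(i)$. Make the control tokens late in odd rows and early in even rows. Their net effect is $-1$ at $\dt{2i}0$ for $i\le2u$, and $+1$ at $\dt{2i}{m+1}$ for $i>2u$. If $S_j$ is not in the cover, make each $X_{i,j}$ late and each $Y_{i,j}$ early, so that they cancel. If $S_j$ is in the cover, do the opposite. The effect of column $j$ is then $w_{i,j}-w_{i-1,j}$ at $\dt{2i}j$, and nothing in odd rows.

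For $i\le2u$, the balance therefore drops to $0$ at $\dt{2i}0$ and returns to $1$ at $\dt{2i}{j(i)}$. For $i>2u$, it drops to $0$ at $\dt{2i}{j(i)}$ and returns to $1$ at $\dt{2i}{m+1}$. It changes nowhere else. As $j(i+2u)=j(i)$, it is zero at exactly $Z$ dates.

Conversely, consider a valid choice. The balance changes by at most one at each date. Hence, if the dates $\dt{r-1}j$ and $\dt rj$ both carry tokens of weight at least 2, the first is late if and only if the second is early. In other words, such tokens alternate between early and late along a column.

The token of date $\dt10$ is late, since nothing could offset it otherwise. So column $0$ has effect $-1$ at each date $\dt{2i}0$ with $1\le i\le2u$, and the balance is $0$ at these dates. In each column $1\le j\le m$, the tokens $X_{i,j}$ and $Y_{i,j}$ with $u-1\le i\le2u$ alternate. We \emph{select} $S_j$ if these $X_{i,j}$ are early.

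Let $u\le i<2u$. In rows $2i$ and $2i+1$, column $j$ has total effect $\chi_{i,j}$ if $S_j$ is selected and $0$ otherwise. Column $m+1$ has no effect in these rows. Therefore
\[
0=z_{\dt{2i+2}0}-z_{\dt{2i}0}=-1+\sum_{S_j\text{ selected}}\chi_{i,j}.
\]
Since $e(i)$ takes every value for $u\le i<2u$, the selected sets form an exact cover.\qed
\end{proof}

\subsection{From Tokens to Chains}

Consider an instance from Lemma~\ref{lem:token}, of total weight $2B$. Let $N$ be an integer, polynomial in the size of the instance, that exceeds $2B$, $Z$, every $d_c+\Delta$, and a sufficiently large constant. This constant, and those hidden in the $O(\cdot)$ notation, depend only on $\alpha$. We set
\[
W=2N^4+1,\qquad \eta=\frac\alpha W,\qquad \omega=\frac{2\eta}\Delta,\qquad \tau_s=1+s\omega .
\]
The instant $\tau_s$ represents date $s$. There are two nodes, named $+$ and $-$ and identified with the numbers $\pm1$. Each has $W/2$ processors.

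We create one chain of weight $w_c$ for each token $c$. We add two one-task chains, the \emph{anchors}, of weights $w_+=(W-1)/2-B$ and $w_-=(W+1)/2-B$. The total weight is $W$.

We measure each chain in its own unit. In a chain of weight $w$, a task of \emph{size} $a$ has length $w^\alpha a$, and its \emph{speed} on $p$ processors is $(p/w)^\alpha$. Thus a task completes when the integral of its speed reaches its size, and speed $v$ requires $wv^\beta$ processors.

Suppose that the two nodes hold chains of total weights $(W-1)/2$ and $(W+1)/2$, and share their processors in proportion to the weights. The speeds on the lighter and on the heavier node are then
\[
\lambda_1=(1-\tfrac1W)^{-\alpha}=1+\eta+O(W^{-2}),\qquad
\lambda_2=(1+\tfrac1W)^{-\alpha}=1-\eta+O(W^{-2}).
\]
The weighted sums of the speeds on these nodes are
\[
F_1=\tfrac{W-1}2\lambda_1=\tfrac W2(1-\tfrac1W)^{1-\alpha},\qquad
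F_2=\tfrac{W+1}2\lambda_2=\tfrac W2(1+\tfrac1W)^{1-\alpha}.
\]
Note that $F_2-F_1=O(1)$. We put
\[
C_+=2F_1+Z\omega(F_2-F_1),\qquad C_-=2F_2-Z\omega(F_2-F_1).
\]

We can now give the sizes. The chain of token $c$ consists of a task of size $a_c$ followed by a task of size $2-a_c$, and the anchors have sizes $a_+$ and $a_-$, where
\begin{equation}\label{eq:sizes}
a_c=1+\eta+d_c\omega,\qquad w_\pm a_\pm=C_\pm-2B\mp\omega(Z+B\Delta).
\end{equation}
We have $F_1=(w_++B)\lambda_1$, and each of $Z\omega$, $B\Delta\omega$ and $B(\lambda_1-1)$ is $O(N/W)$. Hence $w_+a_+=2w_+\lambda_1+O(N/W)$. The same computation applies to $a_-$, so
\begin{equation}\label{eq:anchor}
a_\pm=2\pm2\eta+O(N/W^2).
\end{equation}
By~\eqref{eq:sizes}, the weighted sum of the sizes of all tasks is exactly $2(F_1+F_2)$.

\begin{lemma}\label{lem:yes}
In the Yes case, there is a schedule of makespan $2+O(N^3/W^5)$.
\end{lemma}

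\begin{proof}
Take a valid choice with exactly $Z$ dates of balance zero. Its final balance is $1$, so the early tokens and the late tokens both have total weight $B$. Summing $z_s-1$ over $0\le s<N$ gives
\begin{equation}\label{eq:moment}
\sum_{c\text{ early}}w_cd_c-\sum_{c\text{ late}}w_cd_c=Z+B\Delta .
\end{equation}

We give each task a node and a time window. Anchor $\pm$ is placed on node $\pm$ during $[0,2]$. The chain of an early token has its first task on node $+$ during $[0,\tau_{d_c}]$, and its second task on node $-$ during $[\tau_{d_c},2]$. The chain of a late token has its first task on node $-$ during $[0,\tau_{d_c+\Delta}]$, and its second task on node $+$ during $[\tau_{d_c+\Delta},2]$. By~\eqref{eq:moment}, the token tasks on node $\pm$ have weighted size $2B\pm\omega(Z+B\Delta)$. By~\eqref{eq:sizes}, the total weighted size on node $\pm$ is thus $C_\pm$.

We first let each node share its processors in proportion to the weights. The weight on node $+$ is $(W+1)/2-z_s$ during $(\tau_s,\tau_{s+1})$ for $0\le s<N$, and it is $(W-1)/2$ outside $[1,\tau_N]$. So node $+$ is the lighter node, except for a total time $Z\omega$ during which it is the heavier one. The weighted work performed by node $\pm$ during $[0,2]$ is therefore exactly $C_\pm$.

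Each node thus performs the right total amount of work, but individual tasks may be slightly off. The speed on node $\sigma$ is $1+\sigma\eta+O(W^{-2})$ outside $[1,\tau_N]$. It is $1+O(1/W)$ on this interval, whose duration is $O(N/W)$. A token task on node $\sigma$ has a window of duration $d=1+O(N/W)$, so it receives work $d+\sigma\eta+O(N/W^2)$. Since $\Delta\omega=2\eta$, the quantity $d+\sigma\eta$ equals $a_c$ for a first task and $2-a_c$ for a second task, whether the token is early or late. The \emph{defect} $\mu$ of a token task, namely its size minus the work it receives, is thus $O(N/W^2)$ in absolute value.

We now correct the speeds. We add $2\mu$ to the speed of each first task during $[0,\frac12]$, and to the speed of each second task during $[\frac32,2]$. On both intervals, we adjust the speed of each anchor so that the weighted sum of the speeds on its node is unchanged. This adjustment is $O(N^2/W^3)$, and all speeds remain positive. Every token task now receives exactly its size. So does each anchor, because its node still performs weighted work $C_\pm$.

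It remains to count processors. Consider one node at one instant. Let $\lambda\in\{\lambda_1,\lambda_2\}$ be the original speed, and let $x_c$ be the correction applied to chain $c$, the anchor included. As $\sum w_cx_c=0$, Taylor's formula gives
\[
\sum w_c(\lambda+x_c)^\beta=\frac W2+O\Big(\sum w_cx_c^2\Big)=\frac W2+O\Big(\frac{N^3}{W^4}\Big).
\]
Dividing all speeds by a factor $1+O(N^3/W^5)$, and stretching time by the same factor, yields a valid schedule.\qed
\end{proof}

For the other direction, we fix an arbitrary schedule of makespan at most $H=2+W^{-4}$. For $t\in[0,H]$, let $v_c(t)$ be the speed of chain $c$. Let $\sigma_c(t)$ be the node of its first unfinished task, or of its last task once the chain has completed. The \emph{imbalance}
\[
D(t)=\sum_cw_c\sigma_c(t)
\]
is an odd integer, and the weight on node $\sigma$ is $(W+\sigma D(t))/2$. We call $t$ \emph{balanced} if $|D(t)|=1$. We put $g_c(t)=1-\eta\,\sigma_c(t)D(t)$ if $t$ is balanced, and $g_c(t)=1$ otherwise. The next lemma shows that the mapping nearly determines the speeds.

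\begin{lemma}\label{lem:rigid}
The unbalanced instants have total measure $O(W^{-2})$. Moreover, every chain $c$ satisfies $\int_0^H|v_c-g_c|\,dt=O(W^{-3/2})$.
\end{lemma}

\begin{proof}
Let $\Phi(x)=\frac12\big((1+x)^{1-\alpha}+(1-x)^{1-\alpha}\big)$. This function is even, $\Phi(0)=1$, and $\Phi''\le-\alpha(1-\alpha)$ on $(-1,1)$. We have $F_1+F_2=W\Phi(1/W)$, hence $0\le W-F_1-F_2=O(1/W)$. Define the \emph{loss} $\ell(t)=F_1+F_2-\sum_cw_cv_c(t)$. The total weighted size is $2(F_1+F_2)$, so
\begin{equation}\label{eq:loss}
\int_0^H\ell\,dt=(F_1+F_2)(H-2)\le W^{-3}.
\end{equation}

The chains on node $\sigma$ satisfy $\sum w_cv_c^\beta\le W/2$. By H\"older's inequality, they satisfy $\sum w_cv_c\le(W/2)^\alpha\big((W+\sigma D)/2\big)^{1-\alpha}$. Adding the two nodes gives
\[
\ell\ge W\big(\Phi(1/W)-\Phi(D/W)\big)\ge0 .
\]
If $|D|\ge3$, the bound on $\Phi''$ gives $\ell\ge4\alpha(1-\alpha)/W$. Together with~\eqref{eq:loss}, this proves the first claim.

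For the second claim, let $\psi(x)=x^\beta-1-\beta(x-1)$ for $x\ge0$. This function is positive for $x\ne1$, has $\psi(1)=\psi'(1)=0$ and $\psi''(1)>0$, and grows faster than linearly. So $\psi(x)\ge\kappa\min\{(x-1)^2,|x-1|\}$ for some constant $\kappa>0$. It follows that
\begin{equation}\label{eq:psi}
|x-1|\le\theta+\frac{\psi(x)}{\kappa\theta}\qquad\text{for all }x\ge0\text{ and }0<\theta\le1 .
\end{equation}

Fix a chain $c$ and an instant $t$. If $t$ is balanced, let $I$ be the set of chains on node $\sigma_c(t)$, and let $\lambda=(1+\sigma_c(t)D(t)/W)^{-\alpha}$. Otherwise, let $I$ be the set of all chains, and let $\lambda=1$. In both cases $\lambda=g_c(t)+O(W^{-2})$, and the processor constraints give $\sum_{b\in I}w_b(v_b/\lambda)^\beta\le\sum_{b\in I}w_b$. Therefore
\[
\psi(v_c/\lambda)\le\sum_{b\in I}w_b\,\psi(v_b/\lambda)\le\frac\beta\lambda\sum_{b\in I}w_b(\lambda-v_b).
\]
If $t$ is balanced, the last sum and its analogue for the other node are nonnegative and add up to $\ell(t)$. If $t$ is unbalanced, the last sum is $\ell(t)+O(1/W)$, which is $O(\ell(t))$. Thus $\psi(v_c/\lambda)=O(\ell(t))$ in both cases. Applying~\eqref{eq:psi} with $\theta=W^{-3/2}$ gives
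\[
|v_c(t)-g_c(t)|=O\big(W^{-3/2}+W^{3/2}\ell(t)\big).
\]
We conclude by integrating and using~\eqref{eq:loss}.\qed
\end{proof}

\begin{lemma}\label{lem:no}
If some schedule has makespan at most $H=2+W^{-4}$, then the token instance has a valid choice.
\end{lemma}

\begin{proof}
Put $E=W^{-3/2}$. Since $\Delta\le N\le W^{1/4}$, we have $N/W^2=O(E)$ and $\omega\ge2\alpha W^{-5/4}$. In particular, $E=o(\omega)$ and $E=o(\eta)$.

Let $t_c$ be the completion time of the first task of token $c$. As $g_c=1+O(1/W)$, Lemma~\ref{lem:rigid} gives $a_c=t_c+O(1/W)$. All the $t_c$ thus lie in an interval $J$ centered at $1$, of duration $O(N/W)$. The imbalance can only change at these instants, so it is constant before $J$ and constant after $J$. By Lemma~\ref{lem:rigid}, both values are $\pm1$. We exchange the names of the nodes if necessary so that $D=-1$ before $J$, and we call $D'$ the value after $J$.

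Consider a chain that starts on node $\sigma$ and ends on node $\sigma'$. By Lemma~\ref{lem:rigid}, its total size is
\[
\int_0^Hg_c\,dt+O(E)=2+\eta(\sigma-\sigma'D')+O(E).
\]
For an anchor we have $\sigma=\sigma'$, so $D'=1$ would contradict~\eqref{eq:anchor}. Hence $D'=-1$. The chain of a token has total size $2$, which now forces $\sigma'=-\sigma$. Every such chain therefore changes nodes at time $t_c$.

Declare token $c$ early if its chain starts on node $\sigma=+1$, and late otherwise. Lemma~\ref{lem:rigid} gives $a_c=t_c+\sigma\eta+O(E)$, that is,
\[
t_c=\tau_{d_c}+O(E)\ \text{ if $c$ is early},\qquad t_c=\tau_{d_c+\Delta}+O(E)\ \text{ if $c$ is late}.
\]
At time $t_c$, the imbalance decreases by $2w_c$ in the first case and increases by $2w_c$ in the second.

Let $0\le s\le N$. Since $E=o(\omega)$, we have $D(t)=-1-2(z_s-1)=1-2z_s$ throughout the middle third of $[\tau_s,\tau_{s+1}]$. This middle third has duration $\omega/3$, which exceeds the measure of the unbalanced instants. Hence $|1-2z_s|=1$, that is, $z_s\in\{0,1\}$. The balance does not change after date $N$, so the choice is valid.\qed
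\end{proof}

\begin{theorem}\label{th:strong}
Fix a rational $\alpha\in(0,1)$ and an integer $K\ge2$. Minimizing the makespan under \R{} on $K$ homogeneous nodes is strongly NP-hard, and has no FPTAS unless P${}={}$NP. This holds for disjoint unions of chains of at most two tasks. It also holds for in-trees of height two, that is, with at most three tasks on any path.
\end{theorem}

\begin{proof}
Let $K=2$. As $N^3=o(W)$, Lemmas~\ref{lem:token}, \ref{lem:yes} and~\ref{lem:no} show that it is NP-hard to distinguish $\OPT\le2+o(W^{-4})$ from $\OPT\ge2+W^{-4}$.

For $K>2$, we add $K-2$ independent tasks of length $2(W/2)^\alpha$. Each of them takes time $2$ on a node of its own. Suppose that a schedule of makespan at most $H$ puts one of them on the same node as another task, of length $L$. Then~\eqref{eq:jensen} gives $L^\beta\le\frac W2(H^\beta-2^\beta)=O(W^{-3})$. This is impossible, as all lengths are at least $1/2$. The original tasks are thus confined to two nodes, and the gap is preserved.

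We now make the numbers integral. We normalize the nodes to $P=1$ and multiply all lengths by $W^7(W/2)^{-\alpha}$. This multiplies $\OPT$ by $W^7$, and every length becomes at least $W^6/2$. We replace each length by an integer at distance at most $1$ from it. Such an integer can be computed in polynomial time because $\alpha$ is a fixed rational. The rounding changes $\OPT$ by a factor $1\pm O(W^{-6})$. The two cases become
\[
\OPT\le2W^7+o(W^3)\qquad\text{and}\qquad\OPT\ge2W^7+(1-o(1))W^3 .
\]
All lengths are now integers bounded by a polynomial in $N$, which proves strong NP-hardness. An FPTAS run with $\varepsilon=W^{-5}$ would separate the two cases in polynomial time.

Finally, adding a root of length $1$ after all the chains yields a tree of height two, and increases $\OPT$ by exactly $1$.\qed
\end{proof}

The reduction does not need the assumption of~\cite{GMSV} that powers can be evaluated exactly.

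\begin{remark}
For $\alpha=1$, chains of at most two tasks with integer lengths can be scheduled on two homogeneous nodes in pseudo-polynomial time. Once the mapping is fixed, the problem is a preemptive two-machine job shop. The chains going from the first node to the second form a flow shop, and so do those going the other way. Johnson's order~\cite{Johnson} is optimal for each of them, even with preemption~\cite{GS}. The two flow shop makespans and the two node loads are lower bounds, and Jackson's rule~\cite{Jackson} attains their maximum. Johnson's order does not depend on the mapping. A dynamic program can thus scan the chains in this order and store six integers: the two loads, and the current completion time of each stage of each flow shop.
\end{remark}

\section{Heterogeneous Nodes with Distinct Exponents}\label{sec:het}

We now let the exponent depend on the node, as suggested in~\cite{GMSV} for accelerators, and we allow arbitrary DAGs. We first give an algorithm whose ratio approaches the constant $\rho$ of~\eqref{eq:rho}, and then a matching conditional lower bound. Note that $K^{\min_k\alpha_k}\le\rho\le K^{\max_k\alpha_k}$. For two nodes with exponents in the range $0.85$--$0.95$ reported in~\cite{GMSV}, $\rho$ lies between $1.80$ and $1.94$.

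\subsection{An Approximation Algorithm}

On one node, the optimal processor ratios obey flow conservation~\cite{PM,GMSV}. We keep this idea: we send one unit of flow through the DAG, and each task takes the corresponding fraction of the node that suits it best. Jansen and Ohnesorge~\cite{JO} also derive time windows from a flow, for moldable tasks on identical machines.

A task of unit length that receives a fraction $x$ of its best node takes time
\[
h(x)=\min_k\,(xP_k)^{-\alpha_k}.
\]
The function $h$ is decreasing on $(0,\infty)$, and $xh(x)$ is increasing. Let $0<\varepsilon\le1$, $\delta=\varepsilon/n$ and $M=h(1)\max_iL_i$. Clearly $M\le\OPT$.

A \emph{flow} $f$ is a convex combination of indicator vectors of directed paths of the DAG. Given $f$, we put $y_i=f_i+\delta$ and $t_i=L_ih(y_i)$. We denote by $\Lambda(f)$ the length of a longest path for the durations $t_i$. A path contains at most one task of any set $I$ of pairwise incomparable tasks, so for such a set
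\begin{equation}\label{eq:anti}
\sum_{i\in I}y_i\le1+\varepsilon .
\end{equation}

\begin{lemma}\label{lem:lower}
Every flow $f$ satisfies $\sum_if_it_i\le(1+\varepsilon)\rho\,\OPT$.
\end{lemma}

\begin{proof}
Consider any schedule at any instant. A task $T_i$ that uses a fraction $r_i>0$ of node $k$ works at rate $(r_iP_k)^{\alpha_k}$, and
\[
y_ih(y_i)\,(r_iP_k)^{\alpha_k}\le y_i^{1-\alpha_k}r_i^{\alpha_k}.
\]
Let $Y_k$ be the sum of the $y_i$ over the tasks running on node $k$. By H\"older's inequality, the right-hand sides for this node sum to at most $Y_k^{1-\alpha_k}$. By~\eqref{eq:anti}, $\sum_kY_k\le1+\varepsilon$, and so $\sum_kY_k^{1-\alpha_k}\le(1+\varepsilon)\rho$. Integrating over time shows that $\sum_iy_ih(y_i)L_i=\sum_iy_it_i$ is at most $(1+\varepsilon)\rho$ times the makespan. As $f_i\le y_i$, the lemma follows.\qed
\end{proof}

\begin{lemma}\label{lem:fw}
A flow $f$ with $\Lambda(f)\le\sum_if_it_i+2\varepsilon M$ can be computed in time polynomial in the input size and $1/\varepsilon$.
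\end{lemma}

\begin{proof}
We apply the method of Frank and Wolfe~\cite{FW} to the potential of Beckmann et al.~\cite{BMW},
\[
\Psi(f)=\sum_iL_i\int_0^{f_i}h(x+\delta)\,dx ,
\]
whose gradient is $(t_i)$. For $\delta\le x\le x'$, we have $L_ih(x)\le M/\delta$ and $h(x)-h(x')\le h(x)(1-x/x')$. Hence $0\le\Psi\le nM/\delta$, and $L_ih$ is $(M/\delta^2)$-Lipschitz on $[\delta,\infty)$.

We start from any path and set $\gamma=\varepsilon\delta^2/n$. At each step, we evaluate every $t_i$ within $\varepsilon M/(8n)$, and compute the indicator vector $\pi$ of a longest path for these values. For every path, the computed value of $\sum_i(\pi_i-f_i)t_i$ is within $\varepsilon M/4$ of the true one. If the computed value is at most $\varepsilon M$, then $f$ satisfies the lemma and we stop. Otherwise, we replace $f$ by $f+\gamma(\pi-f)$. This increases $\Psi$ by at least
\[
\frac34\gamma\varepsilon M-\frac{n\gamma^2M}{2\delta^2}=\frac{\gamma\varepsilon M}4 .
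\]
There are thus at most $4n/(\gamma\varepsilon\delta)$ updates.\qed
\end{proof}

\begin{theorem}\label{th:algo}
For fixed rational exponents $\alpha_1,\dots,\alpha_K\in(0,1)$, makespan minimization under \R{} has a $(\rho+\varepsilon)$-approximation on arbitrary DAGs, whose running time is polynomial in the input size and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Take the flow of Lemma~\ref{lem:fw}. Map $T_i$ to a node that attains the minimum in $h(y_i)$, and give it the constant fraction $y_i/(1+\varepsilon)$ of that node. It then needs time at most $(1+\varepsilon)t_i$. Reserve for it a window of rational duration between $(1+\varepsilon)t_i$ and $(1+2\varepsilon)t_i$, which opens as soon as the windows of its predecessors are closed.

Tasks that run simultaneously are incomparable, so by~\eqref{eq:anti} no node is overloaded. By Lemmas~\ref{lem:lower} and~\ref{lem:fw}, the makespan is at most
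\[
(1+2\varepsilon)\Lambda(f)\le(1+2\varepsilon)\big((1+\varepsilon)\rho+2\varepsilon\big)\OPT .
\]
Dividing $\varepsilon$ by a suitable constant gives the result.\qed
\end{proof}

\subsection{A Matching Conditional Lower Bound}

The previous algorithm uses, in total, no more than the equivalent of one node at any instant. We show that its ratio is nevertheless the best possible under the following hypothesis. It is Hypothesis~5 of Bazzi and Norouzi-Fard~\cite{BN}, with their parameter $\epsilon$ set to $\delta/Q$, which gives the upper bound on the sizes of the parts.

\begin{hypothesis}\label{hyp}
Let $\delta>0$ and let $m\ge1$ and $Q\ge2$ be integers. Given a graph with layers $V_0,\dots,V_m$ of $\nu$ vertices each, whose edges join consecutive layers, it is NP-hard to distinguish between the two following cases.
\begin{itemize}
\item \emph{Yes:} each $V_\ell$ can be split into parts $V_{\ell,0},\dots,V_{\ell,Q-1}$ of at most $(1+\delta)\nu/Q$ vertices, so that every edge between $V_{\ell-1,q}$ and $V_{\ell,q'}$ has $q\le q'$.
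\item \emph{No:} for every $\ell\ge1$, any two subsets of $V_{\ell-1}$ and $V_\ell$ with at least $\delta\nu$ vertices each are joined by an edge.
\end{itemize}
\end{hypothesis}

Jansen and Ohnesorge~\cite{JO} recently derived a property of this kind from the hardness of \textsc{Uniform Sparsest Cut}. We do not rely on their result, and keep Hypothesis~\ref{hyp} as an assumption.

We borrow two ideas from the reduction to related machines in~\cite{BN}: vertices are replaced by bundles of tasks that suit only one kind of resource, and the parts are pipelined in the Yes case. That reduction uses a separate group of machines for each layer. Here the exponents alone tie a bundle to a node, and the same $K$ nodes are reused cyclically.

\begin{theorem}\label{th:hard}
Fix $K\ge2$ and pairwise distinct rationals $\alpha_1,\dots,\alpha_K\in(0,1)$. Under Hypothesis~\ref{hyp}, for every $\varepsilon>0$, it is NP-hard to approximate the optimal makespan of a DAG under \R{} within a factor $\rho-\varepsilon$.
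\end{theorem}

\begin{proof}
Let $0<\delta<1/(K+1)$ and $r=\lceil1/\delta\rceil$. Choose $Q$ and positive multiples $x_1,\dots,x_K$ of $1/Q$ with $\sum_kx_k=1$ and $\sum_kx_k^{1-\alpha_k}\ge\rho-\delta$. Take a graph from Hypothesis~\ref{hyp} with $m=Kr$. The \emph{type} of layer $\ell$ is the element of $\{1,\dots,K\}$ that is congruent to $\ell$ modulo $K$.

Let $R\ge Q/\delta$ be a constant integer such that $R^{(\alpha_j-\alpha_k)^2}\ge1/\delta$ for all $j\ne k$. We take $R$ to be a perfect power for which the following numbers are integers:
\[
P_k=\nu R^{2-\alpha_k+1/\alpha_k},\qquad b_k=R^{2-2\alpha_k},\qquad s_k=R^{1+\alpha_k^2}.
\]
For all $j$ and $k$, they satisfy
\begin{equation}\label{eq:tangent}
\Big(\frac{P_j}{\nu b_k}\Big)^{\alpha_j}=R^{1-\alpha_j^2+2\alpha_j\alpha_k}=s_kR^{-(\alpha_j-\alpha_k)^2}.
\end{equation}
Node $k$ has $P_k$ processors. Each vertex in a layer of type $k$ becomes a bundle of $b_k$ tasks of length $L^{(k)}=\lceil s_kx_k^{1-\alpha_k}\rceil$. Since $R\ge Q/\delta$, we have $L^{(k)}\le(1+\delta)s_kx_k^{1-\alpha_k}$. For each edge, all tasks of its endpoint in the earlier layer precede all tasks of its other endpoint. The instance has polynomial size.

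\emph{Yes case.} Put $\theta_0=0$ and $\theta_{\ell+1}=\theta_\ell+x_k$, where $k$ is the type of layer $\ell$. Thus $\theta_{\ell+K}=\theta_\ell+1$. We place the tasks of $V_{\ell,q}$ on node $k$, in the window $[\theta_\ell+q/Q,\ \theta_{\ell+1}+q/Q)$. These windows respect the precedence constraints, because $q$ does not decrease along an edge.

The windows of node $k$ have duration $x_k$ and open at distinct multiples of $1/Q$. At most $x_kQ$ of them are therefore open at any instant, and they contain at most $(1+\delta)x_k\nu b_k$ tasks. We give each task $P_k/((1+\delta)x_k\nu b_k)$ processors. By~\eqref{eq:tangent}, the work it receives in its window is
\[
x_ks_k\big((1+\delta)x_k\big)^{-\alpha_k}\ge\frac{L^{(k)}}{(1+\delta)^2}.
\]
All windows close by time $r+2$. Stretching time gives $\OPT\le(1+\delta)^2(r+2)$.

\emph{No case.} Consider any schedule. A vertex completes when the last of its tasks does. Let $\tau_\ell$ be the first time at which fewer than $\delta\nu$ vertices of $V_\ell$ have not completed. Let $\ell\ge1$ be a layer of type $k$.

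At least $\delta\nu$ vertices of $V_{\ell-1}$ complete at time $\tau_{\ell-1}$ or later. None of them is adjacent to a vertex of $V_\ell$ that has a task starting before $\tau_{\ell-1}$. So fewer than $\delta\nu$ vertices of $V_\ell$ have such a task. It follows that at least $(1-2\delta)\nu b_k$ tasks of layer $\ell$ are entirely processed within $[\tau_{\ell-1},\tau_\ell]$.

Let $\xi_j\nu b_k$ be the number of these tasks on node $j$, so that $\xi_j\le1$ and $\sum_j\xi_j\ge1-2\delta$. By~\eqref{eq:jensen} and~\eqref{eq:tangent}, for every $j$,
\[
\tau_\ell-\tau_{\ell-1}\ \ge\ L^{(k)}\Big(\frac{\xi_j\nu b_k}{P_j}\Big)^{\alpha_j}\ \ge\ x_k^{1-\alpha_k}\,\xi_j\,R^{(\alpha_j-\alpha_k)^2}.
\]
Either $\xi_j\ge\delta$ for some $j\ne k$, or $\xi_k\ge1-(K+1)\delta$. In both cases, $\tau_\ell-\tau_{\ell-1}\ge(1-(K+1)\delta)\,x_k^{1-\alpha_k}$. Summing over $1\le\ell\le Kr$ gives
\[
\OPT\ge(1-(K+1)\delta)\,r\,(\rho-\delta).
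\]

The ratio between the bounds of the two cases tends to $\rho$ as $\delta$ tends to $0$. It exceeds $\rho-\varepsilon$ for a sufficiently small constant $\delta$.\qed
\end{proof}

\section{Conclusion}

We have identified two obstacles to extending the distributed-memory results of~\cite{GMSV}. On two identical nodes with a rational exponent $\alpha<1$, chains of two tasks already make the problem strongly NP-hard. Unless P${}={}$NP, the $(4/3)^\alpha$-approximation for trees therefore cannot be improved to an FPTAS. When the nodes have pairwise distinct exponents, the approximation threshold for general DAGs is exactly $\rho$, provided that Hypothesis~\ref{hyp} holds and P${}\ne{}$NP.

Both lower bounds have limits. The gap in Theorem~\ref{th:strong} is inverse polynomial, so it does not exclude approximation schemes for trees whose running time is exponential in $1/\varepsilon$. The proof of Theorem~\ref{th:hard} needs highly connected layers. On trees with node-dependent exponents, Theorem~\ref{th:algo} gives the ratio $\rho+\varepsilon$, but we do not claim that this ratio is optimal there.

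\end{document}
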